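# A UNIVERSALITY THEOREM FOR K-MATRICES AND Q-MATRICES

Claude

*Autonomous unpublished manuscript*

A real square matrix is a K-matrix if its linear complementarity problem is solvable whenever it is feasible, and a Q-matrix if the problem is always solvable. Given a closed semialgebraic set $S$ and a bounded set $\Omega$ in $d$-space, a matrix is constructed with the following property. When $x\in\Omega$ is added to $d$ entries of one row, the result is a K-matrix, and a Q-matrix, exactly when $x\in S$. Throughout $\Omega$ no minor changes sign and no principal minor vanishes. Every bounded semialgebraic set, closed or not, is also shown to be an affine section of both classes. It follows from the construction that a characterization in order $n$ by the signs of finitely many polynomials, or by a finite test set of polynomial vectors, needs degree at least $n/24-6$ in a single entry. For sign conditions, degree $n$ suffices.

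*Key words:* Linear complementarity problem, K-matrix, $Q_0$-matrix, Q-matrix, finite characterization, semialgebraic set, universality.

## 1. Introduction

Write $E^n$ for real $n$-space and $E^{n\times n}$ for the real square matrices of order $n$. The $j$th column of the identity matrix is $I_j$, and $e$ is a vector of ones. The maximum norm and its operator norm are written $\|\cdot\|$, the sum norm is $\|\cdot\|_1$, and $s^+=\max(s,0)$.

For $M\in E^{n\times n}$ and $q\in E^n$, a vector $z$ *solves* the linear complementarity problem $(q,M)$ if

$$w=q+Mz\geq 0,\qquad z\geq 0,\qquad w^Tz=0. \tag{LCP}$$

We call $w$ the *slack*. We say that $M$ *covers* $q$ if a solution exists, and that $q$ is *feasible* if the two inequalities can be satisfied. $M$ is a *Q-matrix* if it covers every $q$, and a *K-matrix* (or $Q_0$-matrix) if it covers every feasible $q$. It is *nondegenerate* if its principal minors are nonzero. The columns of $(I,-M)$ are its *generators*.

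The matrices for which every $q$ has exactly one solution are recognized by the positivity of their principal minors [17]. They are also recognized by a short list of test vectors $q$ [13, 18]. Fredricksen, Watson and Murty [8] asked for characterizations of K-matrices of the same two types: an algebraic condition on $M$, or a finite test set. They found test sets in dimensions 2 and 3, saw no general pattern in the signs of the minors, and doubted that either type of characterization exists for Q-matrices.

Finite algorithms for recognizing Q-matrices are due to Gale (see [1]), Naiman and Stone [15], and De Loera and Morris [5]. Explicit conditions are known in dimension 3 [9] and for special classes [6, 16].

The closest earlier results in the negative direction are examples. Kelly and Watson [10] found a nondegenerate Q-matrix of order 4 which is a limit of matrices that are not Q. Morris [12] found two matrices whose corresponding minors have equal signs, only one of which is a Q-matrix. He also found a Q-matrix with no zero minor on the boundary of the class. These examples leave open how complicated the K-property can be once the signs of the minors are known.

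The present paper shows that it can be as complicated as any closed semialgebraic condition on a bounded set. (A set is *semialgebraic* if it is a Boolean combination of finitely many polynomial inequalities.) Let $S\subset E^d$ be closed and semialgebraic, and let $\Omega\subset E^d$ be bounded. We construct a matrix in which $d$ entries of one row vary with $x\in\Omega$, and which is a K-matrix exactly when $x\in S$. The principal minors stay nonzero and every minor keeps its sign. The order depends on $S$, and some nonprincipal minors are identically zero. Closedness cannot be dropped from this statement. If arbitrary affine families are allowed, however, every bounded semialgebraic set occurs.

Statements of this kind go back to Mnëv's theorem on point configurations [11], and there is one for Nash equilibria [4]. Neither is used here. It is well known that piecewise linear equations can be written as complementarity problems [7]. The difficulty is that each new equation brings a new coordinate of $q$, and the K-property quantifies over that coordinate too.

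Section 2 removes this difficulty by turning solvability near one vector into solvability everywhere. Section 3 encodes a parametric system of linear inequalities in one row of a matrix. Section 4 contains the universality theorems, and Section 5 their consequences for the two types of characterization.

## 2. A localization theorem

Matrices will be specified by lists of conditions "$u$ solves $(\rho,A)$", where $\rho$ is an affine function of the other unknowns. Such a list is a single linear complementarity problem: the linear parts form its matrix and the constant terms form its vector $q$. The condition $u=f^+$ is of this kind, since it says that $u$ solves $(-f,(1))$. If each $\rho$ involves only earlier unknowns, the matrix is block triangular, and it is nondegenerate when the blocks $A$ are.

Let $B_k\in E^{k\times k}$ have $-1$ on the diagonal and $2$ elsewhere. Matrices of this form appear in Murty [14].

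**Lemma 1.** (a) *$B_k$ is nondegenerate.*

(b) *For $\rho\geq0$ the solutions of $(\rho,B_k)$ are $0$ and $\rho_iI_i$, $i=1,\dots,k$.*

(c) *For every $\rho\in E^2$, $(\rho,B_2)$ has a solution $u$ with $e^Tu=\max(\rho_1,\rho_2,-\rho_1-\rho_2)$.*

**Proof.** (a) The principal submatrices are the $B_j$, and $\det B_j=(2j-3)(-3)^{j-1}$.

(b) If a solution had two or more positive components, the smallest of them would have positive slack. The solutions with at most one positive component are those listed.

(c) The three numbers have sum zero, so their maximum is nonnegative. If it is $\rho_i$, take $u=\rho_iI_i$. Otherwise take $u=-\frac13(\rho_1+2\rho_2,\;2\rho_1+\rho_2)^T$. $\square$

**Theorem 1.** *Let $N^0\in E^{n\times n}$ be nonsingular, $p\in E^n$ and $\delta>0$. There are $\delta'>0$, a neighborhood $U$ of $N^0$, and matrices $M(N)$ of order $4n+12$, which have $N$ as a principal submatrix and all other entries independent of $N$, such that for $N\in U$:*

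(a) *every vector is feasible for $M(N)$;*

(b) *if $N$ covers $p+\beta$ whenever $\|\beta\|\leq\delta$, then $M(N)$ is a Q-matrix;*

(c) *if $M(N)$ is a K-matrix, then $N$ covers $p+\beta$ whenever $\|\beta\|\leq\delta'$.*

*The fixed entries are rational if $N^0$ and $p$ are, and $M(N^0)$ is nondegenerate if $N^0$ is.*

The construction has four states. One of them solves the problem for $N$. The other three supply solutions whenever the right-hand side is far from the intended one.

**Proof.** Put $v^T=e^TN^0N^{-1}$. Start with a compact neighborhood $U$ of $N^0$ on which $N$ is nonsingular, $v\geq e/2$ and $N^{-1}N^0e\geq e/2$. Fix an integer $\Lambda$ with $\Lambda\geq12\max(\|N\|,\|N^{-1}\|)$ on $U$. Shrink $U$ so that

$$\Lambda\,|(e-v)^Th|\leq\tfrac14\qquad\text{for } h=e,\ N^0e,\ p. \tag{1}$$

An integer $C\geq2$ and a rational $\lambda\in[\frac12,\frac32]$ are chosen later. All estimates are uniform in $\lambda$.

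The unknowns are $t\in E^1$, $a\in E^3$, $z\in E^n$, $k\in E^2$, $m\in E^{n+2}$, and $u^1,\dots,u^{n+2}\in E^2$. The letters $\alpha,\beta,\kappa,\mu,\sigma,\omega,y$ denote constants. Abbreviate

$$\begin{aligned}
\tau&=t+\alpha_3, & r&=(\tau-a_2-a_3)e-a_2N^0e+a_3p,\\
P_j&=m_j-k_1-k_2\quad(j\leq n), & P_{n+1}&=m_{n+1}-\tau+a_1+a_2+a_3,\\
P_{n+2}&=m_{n+2}-\tau+k_1+k_2+a_3,\quad & g&=-\lambda\tau+2a_3+C\sum_{j=1}^{n+2}(e^Tu^j-\tau).
\end{aligned}$$

Let $M(N)$ be the matrix of the following system:

$$a\text{ solves }\big((\tau+\alpha_1,\tau+\alpha_2,\tau)^T,B_3\big),\qquad z\text{ solves }(\beta+r,N), \tag{2}$$

$$\begin{aligned}
k_1&=(2a_1-\tau-\Lambda e^Tz+\kappa_1)^+,\\
k_2&=(2a_2-\tau-\Lambda e^T(r+N^0z)+\kappa_2)^+,\\
m_j&=(2k_1+3k_2-\tau-z_j+\mu_j)^+\qquad(j\leq n),\\
m_{n+1}&=(\tau-2(a_1+a_2+a_3)+\mu_{n+1})^+,\\
m_{n+2}&=(\tau-2(k_1+k_2+a_3)+\mu_{n+2})^+,
\end{aligned} \tag{3}$$

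$$u^j\text{ solves }\big((\tau+\sigma_j)e+(P_j+\omega_j)(1,-1)^T,\;B_2\big)\qquad(j\leq n+2), \tag{4}$$

$$t\geq0,\qquad g-y\geq0,\qquad t(g-y)=0. \tag{5}$$

The constants correspond to the vector $q$ by a linear bijection. If $w=\beta+r+Nz$ is the slack of $z$, then

$$e^T(r+N^0z)=v^Tw-v^T\beta+(e-v)^Tr. \tag{6}$$

*Feasibility and nondegeneracy.* With all constants zero, take $t=1$, $a=0$, $z=0$. Then take $k$ large, then $m$ large, and then each $u^j$ a large multiple of $e$. All slacks are now positive. A large multiple of this vector is feasible for any given $q$, which proves (a).

Deleting the index of $t$ leaves a block triangular matrix with diagonal blocks $B_3$, $N$, $(1)$ and $B_2$. It is nondegenerate if $N$ is. In that case each principal minor containing the index of $t$ is a nonconstant affine function of $\lambda$. So if $N^0$ is nondegenerate, $\lambda$ can be chosen, after $C$, to make $M(N^0)$ nondegenerate.

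*The four states.* Regard (2)–(3) as a problem in $(a,z,k,m)$ with data $\tau$ and $b=(\alpha_1,\alpha_2,\beta,\kappa,\mu)$. For $N=N^0$, $\tau=1$, $b=0$ it has the following three solutions, in which the listed unknowns equal 1 and the others vanish:

- state 0: $m_{n+1},m_{n+2}$;
- state 1: $a_1,k_1,m_1,\dots,m_n$;
- state 2: $a_2,z_1,\dots,z_n,k_2,m_1,\dots,m_n$.

In each of them the vanishing unknowns have positive slack, and the principal submatrix on the listed unknowns is nonsingular. After shrinking $U$, there is therefore an $R>0$ such that the same three complementary bases give solutions whenever $N\in U$ and $\tau\geq R\|b\|$. In state $i$,

$$P=\tau\eta^i+\Pi^ib,$$

where the vector $\eta^i$ and the matrix $\Pi^i$ depend continuously on $N$. At $N=N^0$ we have $\eta^i=0$, and $\Pi^ib$ is given by the table.

| state | $P_j\ (j\leq n)$ | $P_{n+1}$ | $P_{n+2}$ |
|---|---|---|---|
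| 0 | $0$ | $\mu_{n+1}$ | $\mu_{n+2}$ |
| 1 | $\kappa_1'+\mu_j$ | $\alpha_1$ | $\kappa_1'$ |
| 2 | $2\kappa_2'-\zeta_j+\mu_j$ | $\alpha_2$ | $\kappa_2'$ |

Here $\kappa_1'=2\alpha_1+\kappa_1$, $\kappa_2'=2\alpha_2+\kappa_2+\Lambda e^T\beta$, and $\zeta=\alpha_2e+(N^0)^{-1}(\alpha_2e-\beta)$.

If all entries of the table vanish, then $\alpha_1,\alpha_2,\kappa',\mu,\zeta$ vanish, and hence $b=0$. So, after shrinking $U$, there is $c>0$ with

$$\max_{i=0,1,2}\|\Pi^ib\|_1\geq c\|b\|\qquad\text{for all } b \text{ and all } N\in U. \tag{7}$$

*State 3* means $a=\tau I_3$, with $z$ any solution of $(\beta+\tau p,N)$. By (1) and (6), the expressions defining $k_1$ and $k_2$ are then at most $-3\tau/4+O(\|b\|)$, however large $z$ is. Enlarge $R$ so that $R\geq1/\delta$ and so that, for $\tau\geq R\|b\|$, state 3 has $k=0$ and $m=0$. It then has $P=0$.

Now fix $C\geq4R/c+2$, and shrink $U$ a last time so that

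$$\|\eta^i\|_1\leq\min\Big(\frac{c}{2R},\frac1{8C}\Big),\qquad i=0,1,2. \tag{8}$$

*Proof of* (b). Let the constants be arbitrary, and put $\tau_0=R\|b\|$. By hypothesis and homogeneity, state 3 exists for every $\tau\geq\tau_0$. By Lemma 1(c), in any state (4) has a solution with $e^Tu^j=\nu_j$, where

$$\nu_j=\max\big(\tau+\sigma_j+|P_j+\omega_j|,\;-2(\tau+\sigma_j)\big).$$

*Case 1.* $\alpha_3>\tau_0$. Use state 3 and the values $\nu_j$ for all $t\geq0$. Then $g$ is continuous in $t$ and tends to $+\infty$. Either $g\geq y$ at $t=0$, or $g=y$ for some $t$. In both cases (5) is satisfied.

*Case 2.* $\alpha_3\leq\tau_0$. Every $\tau\geq\tau_0$ corresponds to some $t\geq0$, so it suffices to attain $g=y$ at such a $\tau$. Put

$$\tau_1=\max\big(\tau_0,\ \max_j(|\omega_j|-\sigma_j)\big).$$

In state 3 with $\tau\geq\tau_1$, Lemma 1(b) allows $e^Tu^j=\tau+\sigma_j-|\omega_j|$. This choice attains every

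$$y\geq Y_1:=(2-\lambda)\tau_1+C\sum_j(\sigma_j-|\omega_j|).$$

Next take a state $i\leq2$ achieving the maximum in (7), and use the values $\nu_j$. Then $g$ is continuous in $\tau\geq\tau_0$ and, by (8), tends to $-\infty$. This choice attains every $y\leq Y_0$, where $Y_0$ is the value of $g$ at $\tau_0$. It remains to show that $Y_0\geq Y_1$.

With $P$ evaluated in state $i$ at $\tau_0$, put

$$D_j=\max\big(|P_j+\omega_j|,\,-3(\tau_0+\sigma_j)\big)+|\omega_j|,\qquad D=\sum_jD_j.$$

Then

$$Y_0-Y_1=CD-2\tau_0-(2-\lambda)(\tau_1-\tau_0).$$

Since $D_j\geq|P_j|$, (7) and (8) give $D\geq c\|b\|/2=c\tau_0/(2R)$. Since $D_j\geq|\omega_j|-\sigma_j-\tau_0$ and all $D_j\geq0$, also $D\geq\tau_1-\tau_0$. Hence $Y_0-Y_1\geq(C-4R/c-2)D\geq0$.

*Proof of* (c). Let $\|\beta\|\leq\delta'$ and $y=2-\lambda$, and let all other constants be zero. By (a) and the K-property, (2)–(5) has a solution. By Lemma 1(b), $a$ is $0$ or some $\tau I_i$, so $r$ is $\tau e$, $-\tau N^0e$ or $\tau p$.

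Since $z,w\geq0$, (3), (4) and (6) give $g\leq C_1(\tau+\|\beta\|)$, with $C_1$ independent of $N\in U$. As $g\geq y\geq\frac12$, we get $\tau\geq1/(4C_1)$ for small $\delta'$. Thus $t>0$ and $g=y$. Moreover, the choice of $\delta'$ makes $\|\beta\|/\tau$ as small as we need below.

*Case 1.* $a_3=0$. We claim that $\|P\|_1\leq\tau/(4C)$.

If $k=0$, then (3) gives $P=0$.

If $k_1>0$, then $a_1=\tau$ and $\|z\|<\tau/\Lambda$. So $w=\beta+\tau e+Nz>0$ and $z=0$. This is state 1.

If $k_2>0$, then (1) and (6) give $2a_2-\tau/2>\Lambda v^Tw$. So $a_2=\tau$ and $\|w\|<3\tau/\Lambda$. Then $z=\tau N^{-1}N^0e+N^{-1}(w-\beta)>0$ and $w=0$. This is state 2.

In states 1 and 2 the claim follows from (8) and the smallness of $\|\beta\|/\tau$. Lemma 1(b) now gives $e^Tu^j\leq\tau+|P_j|$. Therefore $g\leq-\lambda\tau+\tau/4<0$, a contradiction.

*Case 2.* $a_3=\tau$. This is state 3, so $P=0$ and each $e^Tu^j$ is $0$ or $\tau$. Since $g>0$ and $C\geq2$, each is $\tau$. Hence $g=(2-\lambda)\tau$, so $\tau=1$ and $z$ solves $(p+\beta,N)$. $\square$

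## 3. Systems of linear inequalities

Let $L(\xi)=L_0+\xi_1L_1+\dots+\xi_DL_D$, where the $L_l$ are real $m\times r$ matrices, and put

$$\Sigma(L)=\{\xi\in E^D\mid \theta^TL(\xi)=0\text{ for some }\theta\geq0,\ \theta\neq0\}.$$

By Gordan's theorem, $\xi\notin\Sigma(L)$ iff $L(\xi)v<0$ for some $v$.

A *one-row family* is a family of square matrices in which $D$ off-diagonal entries of one row equal $-\xi_1,\dots,-\xi_D$ and all other entries are constant.

**Lemma 2.** *Given $L$ and $\xi^*\in E^D$, there are a one-row family of nondegenerate matrices $N[\xi]$ of order $m(D+3)+r+D+7$, a vector $p$, and $\delta>0$ with the following properties.*

(a) *If $\xi\in\Sigma(L)$ and $\|\xi-\xi^*\|\leq\delta$, then $N[\xi]$ covers every $q$ with $\|q-p\|\leq\delta$.*

(b) *Let $\delta'>0$. If $\xi\notin\Sigma(L)$ is close enough to $\xi^*$, then $N[\xi]$ fails to cover some $q$ with $\|q-p\|\leq\delta'$.*

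*The constant entries and $p$ are rational if $L$ and $\xi^*$ are.*

**Proof.** First consider, for $\pi\in E^3$, the system

$$u_1+c_1=\pi_1,\quad u_2+c_2=\pi_2,\quad |u_1|-|u_2|=\pi_3,\quad c_1,c_2\geq0,\quad c_1c_2=0. \tag{9}$$

Put $u_i=z_i-w_i$ and $|u_i|=z_i+w_i$ for $i=1,2$, and put $c_1=z_3$, $c_2=w_3$. Then (9) is the linear complementarity problem with matrix and vector

$$W=\begin{bmatrix}1&0&1\\2&-1&1\\2&-2&1\end{bmatrix},\qquad \begin{bmatrix}-\pi_1\\-\pi_1-\pi_3\\ \pi_2-\pi_1-\pi_3\end{bmatrix}.$$

All principal minors of $W$ are $\pm1$. On solutions, $|u_1|$ and $|u_2|$ are linear functions of $z$ and $\pi$, so they may be used in later conditions.

Let $a$ have the $2m$ components $a_{i,+},a_{i,-}$, and write $A_\pm=\sum_ia_{i,\pm}$. Let $N[\xi]$ be the matrix of the following system, where $1\leq i\leq m$, $0\leq j\leq r$, $0\leq l\leq D$, and $v=(h_1-h_0,\dots,h_r-h_0)^T$:

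$$\begin{aligned}
&a\text{ solves }(e+\alpha,B_{2m}),\\
&h_j=(1-2A_++\beta_j)^+,\\
&g_{il}=\Big(1+(L_lv)_i-2\sum_{k\neq i}(a_{k,+}+a_{k,-})+\beta_{il}\Big)^+,\\
&f_l=\Big(\sum_ig_{il}+\beta_l'\Big)^+,\\
&s=\Big(f_0+\sum_{l\geq1}(\xi_lf_l-\xi_l^*)+\sigma\Big)^+,\\
&(9)\text{ holds with }\pi=(A_-+\omega_1,\ A_++\omega_2,\ s-1+\omega_3),\\
&z_*\text{ solves }(F,(-1)),\quad\text{where } F=A_++A_--|u_1|-|u_2|-\tfrac12+\omega_4.
\end{aligned}$$

The last condition can be met iff $F\geq0$. The matrix is block triangular with nondegenerate blocks, and $\xi$ occurs only in the row of $s$.

Call $\alpha,\beta,\beta',\sigma,\omega$ the *offsets*. They correspond to $q$ by an affine bijection that does not depend on $\xi$. Let $p$ correspond to zero offsets.

Suppose that the offsets and $\xi-\xi^*$ are small. By Lemma 1(b), either $a=0$, or exactly one component $a_{i,\pm}$ is nonzero and it is close to 1. Call the latter choice *mode* $(i,\pm)$. In this mode $g_{kl}=0$ for $k\neq i$, while $g_{il}$, $f_l$ and $s$ are close to 1.

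In mode $(i,+)$ we have $h=0$ and $v=0$. In mode $(i,-)$ we have $v=\bar v$, where $\bar v_j=\beta_j-\beta_0$. Hence the values $y_{i,\pm}$ of $\pi_3$ in the two modes are small and satisfy

$$y_{i,-}-y_{i,+}=(L(\xi)\bar v)_i. \tag{10}$$

(a) Since $\xi\in\Sigma(L)$, some $i$ has $(L(\xi)\bar v)_i\geq0$. By (10), one of two cases holds.

*Case 1.* $y_{i,-}\geq0$. In mode $(i,-)$ take $c_2=0$, $u_2=\omega_2$, $u_1=y_{i,-}+|\omega_2|$ and $c_1=\pi_1-u_1>0$.

*Case 2.* $y_{i,+}\leq0$. In mode $(i,+)$ take $c_1=0$, $u_1=\omega_1$, $u_2=|\omega_1|-y_{i,+}$ and $c_2=\pi_2-u_2>0$.

In both cases (9) holds and $F$ is close to $\frac12$, so $z_*=0$ completes a solution.

(b) Choose $\bar v$ with $L(\xi)\bar v<0$, scaled to be as small as we please. Set

$$\beta_j=\bar v_j\quad(j\geq1),\qquad\beta_{i0}=-\tfrac12(L(\xi)\bar v)_i,\qquad\sigma=\sum_{l\geq1}(\xi_l^*-\xi_l),$$

and set the other offsets to zero. Then $y_{i,+}=\beta_{i0}>0$ and $y_{i,-}=-\beta_{i0}<0$ for every $i$.

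A solution has $F\geq0$, so $a\neq0$ and $|u_1|+|u_2|\leq\frac12$. In mode $(i,-)$ this forces $c_1>0$. Then $c_2=0$, $u_2=0$ and $y_{i,-}=|u_1|\geq0$, a contradiction. In mode $(i,+)$ it likewise forces $y_{i,+}=-|u_2|\leq0$. So there is no solution. $\square$

**Theorem 2.** *Given $L$ and $\xi^*$, there is a one-row family $M[\xi]$ of order $4(m(D+3)+r+D+10)$ such that, for all $\xi$ near $\xi^*$, the matrix $M[\xi]$ is nondegenerate, every vector is feasible for it, and*

$$M[\xi]\text{ is a K-matrix}\iff M[\xi]\text{ is a Q-matrix}\iff\xi\in\Sigma(L).$$

*The constant entries are rational if $L$ and $\xi^*$ are.*

**Proof.** Apply Theorem 1 to $N^0=N[\xi^*]$, with the $p$ and $\delta$ of Lemma 2, and put $M[\xi]=M(N[\xi])$. If $\xi\in\Sigma(L)$, use Lemma 2(a) and Theorem 1(b). If $\xi\notin\Sigma(L)$, use Lemma 2(b) and Theorem 1(c). $\square$

## 4. Universality theorems

The finiteness theorem of real algebraic geometry [3, Theorem 2.7.2] states that every closed semialgebraic set in $E^d$ has the form

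$$S=\bigcup_j\bigcap_i\{x\mid p_{ji}(x)\geq0\}, \tag{11}$$

with finitely many polynomials $p_{ji}$.

**Theorem 3.** *Let $S\subset E^d$ be closed and semialgebraic, and let $\Omega\subset E^d$ be bounded. There is a square matrix $M^0$ with the following properties. Let $M(x)$ be obtained by adding $x_1,\dots,x_d$ to the entries $M^0_{12},\dots,M^0_{1,d+1}$. Then for $x\in\Omega$:*

(a) *$M(x)$ is a K-matrix iff it is a Q-matrix iff $x\in S$;*

(b) *each minor of $M(x)$ has a sign ($+$, $0$ or $-$) that does not depend on $x$;*

(c) *$M(x)$ is nondegenerate, and every vector is feasible for it.*

*If the polynomials in (11) have rational coefficients, $M^0$ can be taken rational.*

**Proof.** Write $p_{ji}(x)=\sum_\mu a_{ji\mu}\,\mu(x)$, where $\mu$ runs over the monomials of degree at most $k$. Introduce a vector of variables $\zeta=(X,\eta,A)$, with $X\in E^d$, $\eta\in E^1$, and one variable $A_{ji\mu}$ for each coefficient. Put

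$$G_{ji}(\zeta)=\sum_\mu A_{ji\mu}\,\mu(X)\,\eta^{k-\deg\mu}.$$

These polynomials have integer coefficients. With $\zeta(x)=(x,1,a)$ they satisfy

$$G_{ji}(\varepsilon\zeta(x))=\varepsilon^{k+1}p_{ji}(x). \tag{12}$$

Now substitute $\zeta_l=\gamma_l^2-\chi_l$ for every component of $\zeta$. This gives integer polynomials $H_{ji}$ in $\xi=(\gamma,\chi)$. The purpose of the squares is to hide the set from the minors.

Take an unknown $\theta_{j,\mu}$ for each $j$ and each monomial $\mu$ in $\xi$ of degree at most $2k+2$, and an unknown $\theta'_{ji}$ for each $j$ and $i$. For each $\mu\neq1$ fix a factorization $\mu=\xi_l\mu'$. Impose the equations

$$\theta_{j,\mu}=\xi_l\,\theta_{j,\mu'},\qquad \theta'_{ji}=\sum_\mu(\text{coefficient of }\mu\text{ in }H_{ji})\,\theta_{j,\mu}.$$

They have the form $\theta^TL(\xi)=0$ with $L$ rational. Their solutions are $\theta_{j,\mu}=\theta_{j,1}\,\mu(\xi)$ and $\theta'_{ji}=\theta_{j,1}H_{ji}(\xi)$, with the $\theta_{j,1}$ arbitrary. Thus, for $\xi>0$,

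$$\xi\in\Sigma(L)\iff\text{for some } j,\ H_{ji}(\xi)\geq0\text{ for all } i. \tag{13}$$

Apply Theorem 2 with $\xi^*=e$. Since $\xi$ occurs in a single row, each minor of $M[\xi]$ is an affine function of $\xi$ with rational coefficients.

Choose $\gamma$ near $e$ with algebraically independent components, and write $\gamma^2$ for the vector of their squares. The numbers $1,\gamma_l,\gamma_l^2$ are linearly independent over the rationals. So each minor is either identically zero or nonzero at $\xi=(\gamma,\gamma^2)$. This remains true when $\gamma$ is replaced by a sufficiently close rational vector, and we make that replacement.

For a small rational $\varepsilon>0$ put

$$\xi(x)=(\gamma,\ \gamma^2-\varepsilon\zeta(x)). \tag{14}$$

As $\Omega$ is bounded, $\xi(x)$ is uniformly close to $(\gamma,\gamma^2)$ for $x\in\Omega$. Hence (b) and (c) hold for $M[\xi(x)]$. Property (a) follows from (12), (13) and Theorem 2.

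Only $d$ entries depend on $x$. They lie off the diagonal in one row, and equal $-\gamma_l^2+\varepsilon x_l$. Divide their columns by $\varepsilon$ and renumber the indices. These operations preserve (a), (b) and (c). $\square$

For example, take $S=\{x\mid-(x^2-2)^2\geq0\}$ and $\Omega=[1,2]$. We obtain a rational matrix such that, when $x\in[1,2]$ is added to one entry, no minor changes sign and the result is a K-matrix only for $x=\sqrt2$.

*Counterexample to Theorem 3 for sets that are not closed.* The set $S=(0,1]$ with $\Omega=[0,1]$ cannot occur. Indeed, let K-matrices $M^i$ converge to a nondegenerate $M$, and suppose $q+Mz>0$ for some $z\geq0$. For large $i$, $q$ is feasible for $M^i$ and hence covered by it. Along a subsequence the same complementary basis covers $q$, and in the limit $M$ covers $q$. Such vectors $q$ are dense among the feasible ones and the covered set is closed, so $M$ is a K-matrix.

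Without nondegeneracy this obstruction disappears.

**Theorem 4.** *For every bounded semialgebraic set $S\subset E^d$ there are $n$ and an injective affine map $M:E^d\to E^{n\times n}$ such that, for all $x\in E^d$, $M(x)$ is a K-matrix iff it is a Q-matrix iff $x\in S$.*

**Proof.** A direct sum is a K-matrix (a Q-matrix) iff each summand is. The matrix

$$\begin{bmatrix}s&1\\1&1\end{bmatrix}$$

is a Q-matrix for $s>0$, being positive [14]. For $s\leq0$ it is not a K-matrix, since $(-1,1)^T$ is feasible and not covered. Choose an open box $\Omega=(-\rho,\rho)^d$ containing $S$, and include these summands with $s=\rho\pm x_l$. They make the map injective, and they allow us to consider only $x\in\Omega$.

The complement of $S$ is a finite union of sets defined by one equation and some strict inequalities. So $S$ is a finite intersection of sets

$$T\cup\{x\mid\varphi(x)>0\},$$

where $T$ is closed and semialgebraic and $\varphi$ is the square of a polynomial. It suffices to find one summand for each such set.

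Construct $L$ for $T$ as in the proof of Theorem 3. Take the system of Lemma 2 with $\xi^*=e$ and with $\xi=\xi(x)$ given by (14), now with $\gamma=e$. Write $\varphi=\sum_\mu\varphi_\mu\,\mu(x)$, over the monomials of degree at most $k$.

Put $Y_1=z_*$. For each other monomial fix a factorization $\mu=x_l\mu'$, and put $Y_\mu=Y_{\mu,+}-Y_{\mu,-}$, where the new unknowns satisfy

$$Y_{\mu,\pm}=(\pm\varepsilon x_lY_{\mu'}+\beta_{\mu,\pm})^+.$$

Let $\Phi=\sum_\mu\varphi_\mu\,\varepsilon^{k+1-\deg\mu}\,Y_\mu$. Then $\Phi$ is a continuous function of $z_*$. Uniformly for $x\in\Omega$ and $0<\varepsilon\leq1$, it differs from $\varepsilon^{k+1}\varphi(x)z_*$ by at most a constant times $\max|\beta_{\mu,\pm}|$.

Replace the last condition in the system of Lemma 2 by

$$(z_*,z_{**})^T\text{ solves }\left(\begin{bmatrix}F+\Phi\\1+\omega_5\end{bmatrix},\begin{bmatrix}0&1\\1&1\end{bmatrix}\right).$$

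For small $\omega_5$ the second slack is positive, so $z_{**}=0$ and the first slack is $F+\Phi$.

The resulting matrix $N_\varepsilon(x)$ is affine in $x$. As $\varepsilon\to0$ it converges, uniformly on $\Omega$, to a block triangular matrix $N^0$ with nonsingular blocks. Let $p$ again correspond to zero offsets. In the following cases, small offsets means offsets below a bound that is independent of $x\in\Omega$ and of small $\varepsilon$.

*Case 1.* $x\in T$. For small offsets, the solution of Lemma 2(a) with $z_*=0$ has $F+\Phi>0$. It therefore extends to a solution of the new system.

*Case 2.* $\varphi(x)>0$. For small offsets take $a=0$. System (9) is solvable for every $\pi$, because $|u_1|-|u_2|$ runs continuously from $+\infty$ to $-\infty$ as $(c_1,c_2)$ traverses the boundary of the nonnegative quadrant. Now $F+\Phi\to+\infty$ as $z_*\to\infty$. So either $F+\Phi\geq0$ at $z_*=0$, or $F+\Phi$ vanishes at some $z_*>0$. Either way there is a solution.

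*Case 3.* $x\notin T$ and $\varphi(x)=0$. Set the new offsets to zero. Then $\Phi=0$, a solution needs $F\geq0$, and the proof of Lemma 2(b) applies unchanged.

Apply Theorem 1 to $N^0$ and $p$, with the $\delta$ given by Cases 1 and 2. Then fix $\varepsilon$ small. The matrix $M(N_\varepsilon(x))$ is a Q-matrix in Cases 1 and 2, and is not a K-matrix in Case 3. $\square$

## 5. Finite characterizations

Let $\mathcal N_n$ be the set of nondegenerate matrices of order $n$ for which every vector is feasible. On $\mathcal N_n$ the K-property and the Q-property coincide.

A *sign test* of order $n$ is a finite set of polynomials in the entries of $M$ whose signs determine whether $M\in\mathcal N_n$ is a K-matrix. A *polynomial test set* of order $n$ is a finite set of vectors, with components polynomial in the entries of $M$, such that $M\in\mathcal N_n$ is a K-matrix iff it covers all of them. No bound is placed on the number of polynomials or vectors.

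**Theorem 5.** (a) *Let $f$ be an irreducible real polynomial in $d$ variables, with a real zero at which its gradient is nonzero. There is a family $M(x)$ of the form in Theorem 3 such that every sign test of that order contains a polynomial $G$ for which $G(M(x))$ is a nonzero multiple of $f(x)$.*

(b) *Let $k\geq1$ and $n\geq24k+92$. Every sign test of order $n$ contains a polynomial of degree at least $k$ in a single entry. Every polynomial test set of order $n$ has a component of degree at least $k-1$ in a single entry.*

**Proof.** (a) Apply Theorem 3 to $S=\{f\geq0\}$ and a small open ball $\Omega$ about the given zero. Let $H$ be the product of those polynomials $G(M(x))$ that are not identically zero.

Near a point where $H\neq0$, all signs in the test are constant, so that point is not on the boundary of $S$. Hence $H$ vanishes on the smooth hypersurface $\{f=0\}\cap\Omega$. Coprime polynomials cannot vanish together on a set of dimension $d-1$. So $f$ divides $H$, and therefore divides one of its factors.

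(b) Apply Theorem 2, with $\xi^*=(1,1)$, to the equations

$$\theta_i=\xi_1\theta_{i-1}\quad(1\leq i\leq k),\qquad\theta_{k+1}=\xi_2\theta_0-\theta_k.$$

Here $m=k+2$, $r=k+1$ and $D=2$, so the order is $24k+92$. A direct sum with an identity matrix raises it to $n$. Near $\xi^*$ the matrix is a K-matrix iff $\xi_2\geq\xi_1^k$. As in (a), some polynomial of the test restricts to a nonzero multiple of $\xi_2-\xi_1^k$. Its degree in the entry $-\xi_1$ is at least $k$.

By Cramer's rule, a polynomial test set of degree at most $j$ in each entry yields a sign test of degree at most $j+1$ in each entry. The last assertion follows. $\square$

Minors, and sums of generators such as those tried as test vectors in [8], have degree at most one in each entry. Theorem 5(b) excludes these, and every other choice whose degree in each entry is $o(n)$. For sign tests the bound is sharp up to a constant factor, by the following reformulation of the finite tests in [1, 8].

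**Theorem 6.** *Whether $M\in E^{n\times n}$ is a K-matrix is determined by the signs of finitely many polynomials of degree at most $n$ in each entry.*

**Proof.** For each choice $A$ of $n-1$ generators, define $\ell_A$ by $\ell_A^Tq=\det(A,q)$. The components of $\ell_A$ have degree at most one in each entry of $M$, and the $\ell_A$ span $E^n$. Take the minors of $M$ together with all determinants formed from $n$ of the $\ell_A$.

The signs of the latter determine which sign vectors $(\operatorname{sign}\ell_A^Tq)_A$ occur as $q$ varies, since the chirotope of a vector configuration determines its covectors [2, Chapter 3]. By Cramer's rule, this sign vector and the signs of the minors determine which cones spanned by $n$ independent generators contain $q$.

The feasible vectors form the union of all these cones. They are the closure of their interior, and singular complementary cones are nowhere dense. So $M$ is a K-matrix iff every $q$ in one of these cones lies in one that is complementary. $\square$

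Two questions are not settled here: whether all minors in Theorem 3 can be made nonzero, and whether Theorem 4 holds for unbounded sets.

## References

[1] M. Aganagić and R.W. Cottle, "On Q-matrices", Technical Report SOL 78-9, Department of Operations Research, Stanford University (Stanford, CA, 1978).

[2] A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G.M. Ziegler, *Oriented matroids*, 2nd ed. (Cambridge University Press, Cambridge, 1999).

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry* (Springer, Berlin, 1998).

[4] R.S. Datta, "Universality of Nash equilibria", *Mathematics of Operations Research* 28 (2003) 424–432.

[5] J.A. De Loera and W.D. Morris, Jr., "Q-matrix recognition via secondary and universal polytopes", *Mathematical Programming* 85 (1999) 259–276.

[6] R.D. Doverspike and C.E. Lemke, "A partial characterization of a class of matrices defined by solutions to the linear complementarity problem", *Mathematics of Operations Research* 7 (1982) 272–294.

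[7] B.C. Eaves and C.E. Lemke, "Equivalence of LCP and PLS", *Mathematics of Operations Research* 6 (1981) 475–484.

[8] J.T. Fredricksen, L.T. Watson and K.G. Murty, "A finite characterization of K-matrices in dimensions less than four", *Mathematical Programming* 35 (1986) 17–31.

[9] K. Ghorbal and C. Kozaily, "On covering Euclidean space with Q-arrangements of cones", arXiv:2203.12333 (2022).

[10] L.M. Kelly and L.T. Watson, "Q-matrices and spherical geometry", *Linear Algebra and its Applications* 25 (1979) 175–189.

[11] N.E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties", in: O.Ya. Viro, ed., *Topology and geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346 (Springer, Berlin, 1988) 527–543.

[12] W.D. Morris, Jr., "Counterexamples to Q-matrix conjectures", *Linear Algebra and its Applications* 111 (1988) 135–145.

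[13] K.G. Murty, "On a characterization of P-matrices", *SIAM Journal on Applied Mathematics* 20 (1971) 378–384.

[14] K.G. Murty, "On the number of solutions to the complementarity problem and spanning properties of complementary cones", *Linear Algebra and its Applications* 5 (1972) 65–108.

[15] D.Q. Naiman and R.E. Stone, "A homological characterization of Q-matrices", *Mathematics of Operations Research* 23 (1998) 463–478.

[16] S. Pratihar, M.S. Gowda and K.C. Sivakumar, "Linear complementarity properties of some classes of banded matrices", arXiv:2603.10322 (2026).

[17] H. Samelson, R.M. Thrall and O. Wesler, "A partition theorem for Euclidean n-space", *Proceedings of the American Mathematical Society* 9 (1958) 805–807.

[18] A. Tamir, "On a characterization of P-matrices", *Mathematical Programming* 4 (1973) 110–112.
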